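# Edgeworth Expansions in the Partially Linear Regression Model without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the distribution of Robinson's slope estimator in the partially linear regression model. The observations are independent, the nonparametric regressor is fixed and $P$-dimensional, and the first step is a local smoother with bias $O(h^q)$, where $nh^P\ge1$ and $nh^{4q}=O(1)$. If the errors have $p\in(2,4]$ bounded moments, an explicit Edgeworth expansion holds with remainder $O(n^{1-p/2}+n^{-3/2}h^{-P})$. The errors may be lattice, and neither term of the remainder can be reduced under our assumptions. Linton's second order approximation of the distribution, with remainder $o(n^{-2\mu})$, was obtained from more than twelve moments. We show that it holds with more than $2+4\mu$ moments, where $2+4\mu<4$, and can fail with fewer. If $nh^{2P}\to\infty$, four moments give a remainder $O(n^{-1})$, and more than four give a longer expansion with remainder $o(n^{-1})$. For iid errors that are independent of the regressors and have eight moments, we also expand the studentised statistic and justify a degrees of freedom correction.

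KEYWORDS: Partially linear regression, Edgeworth expansion, lattice errors, moment conditions, local polynomial, small bandwidth asymptotics.

## 1. INTRODUCTION

Consider the regression

$$y_i=\beta'X_i+\theta(Z_i)+\epsilon_i,\qquad X_i=g(Z_i)+\eta_i,\qquad i=1,\dots,n, \tag{1}$$

in which $X_i\in\mathbb R^D$, $Z_i\in\mathbb R^P$, and the functions $\theta$ and $g$ are unknown. Robinson (1988) estimated $\beta$ by least squares after smoothing $Z$ out of both $y$ and $X$, and proved asymptotic normality. The limit does not involve the bandwidth $h$, so the effect of smoothing has to be found at higher order.

Linton (1993, 1995) carried out this analysis for local polynomial smoothers with bias of order $h^q$; we follow the numbering of the 1993 version. Let $h\asymp n^{-2/(4q+P)}$ and $\mu=(4q-P)/\{2(4q+P)\}$. His Theorem 1 states that the standardised estimator $T$ and a truncated Taylor series $T^*$ have the same distribution up to $o(n^{-2\mu})$, and it approximates the mean and variance of $T^*$. It requires more than $\max\{12,32\mu/(3-4\mu)\}$ moments, and its proof uses a bounded density for $T^*$. No such density exists when $y$ and $X$ are discrete.

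Linton (1996) went on to give an order $n^{-1}$ stochastic expansion and Edgeworth-type approximation for MINPIN estimators. Berry–Esseen bounds for (1) are discussed by Härdle, Liang and Gao (2000). Cattaneo, Jansson and Newey (2018) obtained a normal limit for series estimators of $\beta$ that are not asymptotically linear. For density-weighted average derivatives, Edgeworth expansions were established by Nishiyama and Robinson (2000) and by Cattaneo, Farrell, Jansson and Masini (2024). The latter authors assume Cramér's condition and asymptotic linearity. They leave open both other two-step estimators and departures from asymptotic linearity.

We prove an expansion for the distribution of $T$ itself, with no smoothness condition on the errors. With $p\in(2,4]$ moments the remainder is $O(n^{1-p/2}+n^{-3/2}h^{-P})$, provided $nh^P\ge1$ and $nh^{4q}=O(1)$, and we show that both terms are sharp. For the local linear smoother in one dimension, the moment threshold for second order approximation falls from $12$ to $32/9$. With more moments we obtain longer expansions. Under a Cramér condition the second term of the remainder disappears. The expansions then hold to any order that the moments allow, even when $nh^P$ stays bounded and asymptotic linearity fails.

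Lattice errors can be admitted because of the first step. The leading term $n^{-1/2}\sum\eta_i\epsilon_i$ may have atoms of size $n^{-1/2}$. However, a local smoother that reproduces constants necessarily adds a quadratic term of size $(nh^P)^{-1/2}$, which spreads those atoms out.

Related effects are known. Klartag and Sodin (2012) found an $n^{-1}$ Berry–Esseen rate for sums with typical weights on the sphere. Zhang and Xia (2022) used the noise in network edges as a substitute for Cramér's condition. Conditioning on part of the data, as we do, was used by Bai and Rao (1991). Our conditional weights are dependent and may lie very close to a lattice, so we need a different argument, which is given in Lemma 3.

Sections 2 and 3 set out the estimator and the assumptions. Section 4 contains the expansions, Section 5 shows that the remainder is sharp, and Section 6 concludes. Proofs are in the Appendix.

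Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $|\cdot|$ is the Euclidean norm of an array, and $\|\cdot\|_r$ is the $L^r$ norm. The positive constants $c$ and $C$, and those in $O(\cdot)$ terms, depend only on the constants in the assumptions. All bounds are for $n$ larger than such a constant.

## 2. ESTIMATION

Let $X$, $g$ and $\eta$ be the $n\times D$ matrices with rows $X_i'$, $g(Z_i)'$ and $\eta_i'$, and let $y$, $\theta$ and $\epsilon$ be the corresponding $n$-vectors. Given non-random smoothing weights $w_{ij}$, put

$$M=I-(w_{ij}),\qquad A=M'M,\qquad \widehat S=X'AX/n,\qquad X_N=X'A(\theta+\epsilon)/\sqrt n .$$

Robinson's estimator is $\widehat\beta=(X'AX)^{-1}X'Ay$, so that $\sqrt n(\widehat\beta-\beta)=\widehat S^{-1}X_N$. Fix a unit vector $\tau$ and define

$$\Sigma_i=E\eta_i\eta_i',\qquad \overline\Sigma=\frac1n\sum_i\Sigma_i,\qquad \overline\Omega=\frac1n\sum_iE\epsilon_i^2\eta_i\eta_i',\qquad \sigma^2=\tau'\overline\Sigma^{-1}\overline\Omega\,\overline\Sigma^{-1}\tau .$$

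We use finite sample averages because their limits may be approached arbitrarily slowly. The standardised and studentised statistics are

$$T=\sqrt n\,\tau'(\widehat\beta-\beta)/\sigma,\qquad W=\sqrt n\,\tau'(\widehat\beta-\beta)/\widehat\sigma,$$

where $\widehat\sigma^2=\widehat\sigma_\epsilon^2\,\tau'\widehat S^{-1}\tau$ and $\widehat\sigma_\epsilon^2=|M(y-X\widehat\beta)|^2/n$. Each is set to zero when undefined.

It is convenient to treat all statistics of the form $T_\ell=\ell(\widehat S)'X_N$, where $\ell$ maps symmetric matrices to $\mathbb R^D$. The choice $\ell(S)=S^{-1}\tau/\sigma$ gives $T$. Linton's truncated statistic $T^*$ corresponds to

$$\ell^*(S)=\{I-B(S)+B(S)^2\}\overline\Sigma^{-1}\tau/\sigma,\qquad B(S)=\overline\Sigma^{-1}(S-\overline\Sigma).$$

## 3. ASSUMPTIONS

Write $m=nh^P$. The constants $C_0\ge1$, $q>0$, $p>2$ and the dimensions are fixed. Everything else may change with $n$.

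**B1.** *The $Z_i$ are non-random, $m\ge1$, and no ball of radius $h$ contains more than $C_0m$ of them. The weights vanish when $|Z_i-Z_j|>h$, and*

$$|w_{ij}|\le C_0/m,\qquad |1-w_{ii}|\ge1/C_0,\qquad \textstyle\sum_jw_{ij}=1 .$$

**B2.** *$nh^{4q}\le C_0$, and all entries of $M\theta$ and $Mg$ are at most $C_0h^q$ in absolute value.*

These are the properties of leave-one-out local polynomial weights with which Linton works (his C1, C2 and Lemmas 1 and 2), with the kernel scaled to the unit ball. His bandwidth condition, $nh^{4q}\to0$ and $nh^{2P}\to\infty$, is stronger than ours. A random design is covered by conditioning whenever its realisation satisfies the assumptions.

**B3.** *The pairs $(\epsilon_i,\eta_i)$ are independent, with $E\eta_i=0$, $\Sigma_i\ge I/C_0$ and $E|\eta_i|^p\le C_0$. Almost surely,*

$$E[\epsilon_i|\eta_i]=0,\qquad E[\epsilon_i^2|\eta_i]\ge1/C_0,\qquad E[|\epsilon_i|^p\,|\,\eta_i]\le C_0 .$$

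Unlike Linton's A2, this lets the law of $\epsilon_i$ depend on $X_i$. The next condition is optional and is used only where it is named.

**B4.** *For each $t_0>0$ there is $\vartheta(t_0)<1$ such that, almost surely, $|E[e^{\mathrm it\epsilon_i}|\eta_i]|\le\vartheta(t_0)$ for all $|t|\ge t_0$ and all $i,n$.*

Let $\Gamma=E\widehat S$. We call $\ell$ *admissible* if it extends to a bounded holomorphic function on a complex ball about $\Gamma$ and $|\ell(\Gamma)|$ is bounded away from zero. The radius and the bounds must be uniform in $n$, and they count among the constants of the assumptions. By Lemma 2 below, $\ell(S)=S^{-1}\tau/\sigma$ is admissible.

## 4. ASYMPTOTIC EXPANSIONS

Let $U_i'$ be the $i$th row of $AX$, and let $J$ be the largest integer strictly below $p$. Let $\kappa_{ij}$ be the $j$th cumulant of $\theta(Z_i)+\epsilon_i$ given $\eta_i$. Conditionally on $\eta$, the $j$th cumulant of $u'X_N$ is

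$$K_j[u]=n^{-j/2}\sum_i\kappa_{ij}(u'U_i)^j,\qquad j\le J .$$

We identify $K_j$ with its array of coefficients, so that $K_1$ is a vector and $K_2$ a matrix. Put

$$\overline K_j=EK_j,\quad \widetilde K_j=K_j-\overline K_j,\quad \Delta=\widehat S-\Gamma,\quad \lambda=\ell(\Gamma),\quad b_0=\overline K_1[\lambda],\quad v_0=\overline K_2[\lambda].$$

To order the terms by size, introduce a variable $z$ and define

$$\chi(z,s)=\sum_{j=1}^J\frac{s^j}{j!}\Big\{z^{\max(2j-4,0)}\,\overline K_j+z^j\widetilde K_j\Big\}\big[\ell(\Gamma+z^2\Delta)\big]. \tag{2}$$

Then $\chi(0,s)=b_0s+v_0s^2/2$, while $\chi(1,s)$ is the conditional cumulant series of $T_\ell$ up to order $J$. Let $\Pi(s)$ be the sum of the coefficients of $z^0,\dots,z^J$ in the Taylor series of $\exp\{\chi(z,s)-\chi(0,s)\}$. This is a polynomial in $s$, and our expansion is

$$F_n(x)=E\,\Pi(-d/dx)\,N(x),\qquad N(x)=\Phi\big((x-b_0)/\sqrt{v_0}\big). \tag{3}$$

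For $p\le4$ the expansion reduces to three coefficients. Let

$$G(x;b,v,k)=\Phi(t)-\frac{k}{6v^{3/2}}(t^2-1)\phi(t),\qquad t=\frac{x-b}{\sqrt v}.$$

Let $\lambda_1$ be the derivative of $\ell$ at $\Gamma$ in the direction $\Delta$; for $T$ it equals $-\Gamma^{-1}\Delta\lambda$. Put $\xi=\lambda'\widetilde K_1$ and $v_1=\widetilde K_2[\lambda]+2\lambda_1'\overline K_2\lambda$. For $3<p\le4$ set

$$b=b_0+E\lambda_1'\widetilde K_1,\qquad v=v_0+E\xi^2+2E\xi\lambda_1'\overline K_1,\qquad k=\overline K_3[\lambda]+3E\xi v_1 . \tag{4}$$

For $2<p\le3$ set $b=b_0$, $v=v_0+E\xi^2$ and $k=0$.

### 4.1 Approximation for $T$

Define $\rho_n=n^{1-p/2}$ if $p\le4$, and $\rho_n=n^{-p/4}$ if $p\ge4$.

**THEOREM 1.** *Assume B1–B3.*

(1.1) *For every admissible $\ell$, and in particular for $T_\ell=T$,*

$$\sup_x|\Pr[T_\ell\le x]-F_n(x)|\le C\big(\rho_n+n^{-3/2}h^{-P}\big).$$

*If B4 also holds, the term $n^{-3/2}h^{-P}$ can be deleted.*

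(1.2) *If $p\le4$, both assertions remain true with $G(x;b,v,k)$ in place of $F_n(x)$.*

(1.3) *If $p\le4$, then*

$$\sup_x|\Pr[T\le x]-\Pr[T^*\le x]|\le C\big(\rho_n+n^{-3/2}h^{-P}+m^{-3}\big).$$

REMARK: Under Linton's bandwidth condition, $n^{-3/2}h^{-P}+m^{-3}=o(n^{-1})$. All three bounds are then $O(n^{-1})$ when $p=4$, and the bound in (1.1) is $o(n^{-1})$ when $p>4$. With twelve moments and B4, the bound in (1.1) is $O(n^{-3})$.

We now specialise to the bandwidth of Linton's theorem. Let $\overline\lambda=\overline\Sigma^{-1}\tau/\sigma$ and $\sigma_i^2=E\epsilon_i^2$, and define

$$\mathcal B=\frac{\overline\lambda'g'A\theta}{nh^{2q}},\qquad \kappa=\frac1n\sum_iE(\epsilon_i\overline\lambda'\eta_i)^3\quad(\kappa=0\text{ if }p\le3),$$

$$\mathcal V=\frac mn\sum_i\sum_{j\ne i}A_{ij}^2\sigma_i^2\,\overline\lambda'\Sigma_j\overline\lambda+\frac{2m}n\sum_i(A_{ii}-1)\,\overline\lambda'\Sigma_i\big(\sigma_i^2I-\overline\Sigma^{-1}\overline\Omega\big)\overline\lambda . \tag{5}$$

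All three quantities are bounded.

**COROLLARY.** *Assume B1–B3 with $\epsilon_i$ independent of $\eta_i$. Let $4q>P$, $h\asymp n^{-2/(4q+P)}$ and $p>2+4\mu$. Then, uniformly in $x$, both $\Pr[T\le x]$ and $\Pr[T^*\le x]$ equal*

$$\Phi(x)-\phi(x)\Big\{\sqrt nh^{2q}\mathcal B+\frac x2\Big(nh^{4q}\mathcal B^2+\frac{\mathcal V}{nh^P}\Big)+\frac{\kappa(x^2-1)}{6\sqrt n}\Big\}+o(n^{-2\mu}).$$

REMARK: The bias $\mathcal B$ is Linton's, and the first sum in (5) is a symmetrised form of his variance term. The second sum does not appear in his 1993 formula. It vanishes if either $\sigma_i^2$ or $A_{ii}$ is constant in $i$, but not in general. For example, if $D=1$ and $\Sigma_i=1$, it is $2/\sigma^2$ times the sample covariance of $mA_{ii}$ and $\sigma_i^2$.

REMARK: Linton also shows that $ET^{*2}$ is bounded. We do not claim this under B3. It is not needed here, because $\mathcal B$ and $\mathcal V$ now appear directly in the distribution function.

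### 4.2 Approximation for $W$

The standard error $\widehat\sigma$ is meant for homoskedastic errors, and we study it in that case. Let

$$\alpha=\frac{\operatorname{tr}A}n,\qquad v_n=\frac{n\operatorname{tr}(A^2)}{(\operatorname{tr}A)^2},\qquad \delta_n=(n^2h^P)^{-1/2}+h^{2q}.$$

**THEOREM 2.** *Assume B1–B3 with $p=4$. Suppose that the pairs $(\epsilon_i,\eta_i)$ are identically distributed, that $\epsilon_i$ is independent of $\eta_i$, and that $E\epsilon_i^8\le C_0$. Then, for every $\gamma>0$,*

$$\sup_x\Big|\Pr[W\le x]-G\big(x;\sqrt nh^{2q}\mathcal B/\alpha,\;v_n,\;\kappa/\sqrt n\big)\Big|\le C_\gamma n^\gamma\delta_n .$$

*The same bound holds for $T$.*

At the bandwidth of the Corollary, the remainder is $o(n^{-2\mu})$ for small $\gamma$. Linton's Theorem 3 matches two moments of the truncated versions of $T$ and $W$. Theorem 2 matches the distributions of the statistics themselves, and it allows skewed and lattice errors.

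### 4.3 Corrected Standard Errors

The factor $v_n$ is computed from the weights alone, and Lemma 1 gives $v_n-1\asymp1/m$. Using $\widehat\sigma\sqrt{v_n}$ as the standard error is a finite sample form of Linton's degrees of freedom adjustment. The function $(t^2-1)\phi(t)$ is even, so Theorem 2 gives, for fixed $x>0$,

$$\Pr[|W|\le x\sqrt{v_n}]=2\Phi(x)-1+O(nh^{4q}+n^\gamma\delta_n).$$

If $8q>3P$, we may take $h\asymp n^{-4/(8q+P)}$. The coverage error is then $O(n^{\gamma-(8q-P)/(8q+P)})$, which is $o(n^{-2\mu})$ for small $\gamma$. For $q=2$ and $P=1$, the exponent $15/17$ compares with $2\mu=7/9$.

## 5. SHARPNESS OF THE REMAINDER

**THEOREM 3.** *Let $D=P=1$, $Z_i=i/n$, $\theta=g=0$ and $nh^{4q}\le C_0$.*

(3.1) *Take any weights satisfying B1 and any $p\in(2,4]$. There are error distributions, depending on $n$ and satisfying B3 and B4 with fixed constants, such that for large $n$*

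$$\sup_x|\Pr[T\le x]-G(x;b,v,k)|\ge n^{1-p/2}.$$

(3.2) *Take any weights satisfying B1 and any $p_0\in(2,4)$. Let the $\eta_i$ be standard normal. Let the $\epsilon_i$ be independent of them, iid and symmetric, with $\Pr[|\epsilon_i|>t]=t^{-p_0}$ for $t\ge1$. For any bounded sequences $b^\circ,v^\circ,k^\circ$ with $v^\circ$ bounded away from zero, there is $c>0$ such that for large $n$*

$$\sup_x|\Pr[T\le x]-G(x;b^\circ,v^\circ,k^\circ)|\ge c\,n^{1-p_0/2}(\log n)^{-p_0/2}.$$

(3.3) *Let $m\ge2$ be an integer with $n/m$ even, and let the smoother average within consecutive blocks of $m$ observations. Let all the $\epsilon_i$ and $\eta_i$ be independent random signs. Then B1–B3 hold for every $p$, and every continuous function $F$ satisfies*

$$\sup_x|\Pr[T\le x]-F(x)|\ge n^{-3/2}h^{-P}/24 .$$

Taking $p<p_0<2+4\mu$ in (3.2) shows that the Corollary is false for every $p<2+4\mu$. By (3.3), the condition $nh^{2P}\to\infty$ cannot be dropped if a continuous approximation is to have error $o(n^{-1})$ for all smoothers and errors in our class.

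## 6. CONCLUSIONS

Under B1–B3 with $p\le4$, the accuracy of the three-coefficient approximation to Robinson's estimator is governed by two quantities. One is $n^{1-p/2}$, which comes from the tails of the errors. The other is $n^{-3/2}h^{-P}$, which is all that remains of their discreteness after smoothing. Neither can be reduced.

We have not shown that $\rho_n$ is sharp for $p>4$. Heteroskedasticity-robust studentisation and data-dependent bandwidths are also not covered.

## APPENDIX

### A. PRELIMINARY LEMMAS

Assumptions B1–B3 are in force and $\ell$ is admissible. Note that $n^{-3/2}h^{-P}=1/(m\sqrt n)$, and that B2 implies

$$h^q\le Cn^{-1/4},\qquad n/m\ge cn^{P/(4q)}. \tag{6}$$

**LEMMA 1.** *We have $A\mathbf 1=0$, $A_{ii}\ge c$ and $|A_{ii}-1|\le C/m$. For $i\ne j$, $|A_{ij}|\le C/m$, and $A_{ij}=0$ if $|Z_i-Z_j|>2h$. Moreover,*

$$\sum_j|A_{ij}|\le C,\qquad c/m\le\sum_{j\ne i}A_{ij}^2\le C/m .$$

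*The entries of $A\theta$ and $Ag$ are $O(h^q)$, and those of $g'Ag$, $g'A\theta$ and $\theta'A\theta$ are $O(nh^{2q})$.*

PROOF. By covering, a ball of radius $4h$ contains at most $Cm$ design points. The upper bounds and the support property follow from

$$A_{ij}=1\{i=j\}-w_{ij}-w_{ji}+\sum_lw_{li}w_{lj}$$

and from B2. Next, $A_{ii}\ge(1-w_{ii})^2$. Since $M\mathbf 1=0$, we have $\sum_{j\ne i}A_{ij}=-A_{ii}$. This sum has at most $Cm$ nonzero terms, so Cauchy–Schwarz gives $\sum_{j\neq i}A_{ij}^2\ge c/m$. ∎

Define

$$d=n^{-1/4}+|\Delta|^{1/2}+\sum_{j=1}^J|\widetilde K_j|^{1/j},\qquad L=n^{-p/2}\sum_i|U_i|^p .$$

**LEMMA 2.** (a) *$\|U_i\|_p\le C$. The eigenvalues of $\Gamma$ and $\overline K_2$ lie in $[c,C]$. Also $|\overline K_1|\le C\sqrt nh^{2q}\le C$, and $|\overline K_j|\le Cn^{1-j/2}$ for $2\le j\le J$.*

(b) *$Ed^p+EL\le C\rho_n$.*

(c) *$E\xi^2\le Ch^{2q}$. If $p>3$, then $|E\xi^3|\le Ch^{3q}/\sqrt n$, and the covariance of any entry of $K_1$ with any entry of $\widehat S$ or $K_2$ is $O(h^q/\sqrt n)$.*

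PROOF. (a) We have

$$U_i=(Ag)_i+\sum_jA_{ij}\eta_j,\qquad \Gamma=\frac1n\sum_iA_{ii}\Sigma_i+\frac{g'Ag}n,$$

$$\overline K_1=\frac{g'A\theta}{\sqrt n},\qquad \widetilde K_1=\frac1{\sqrt n}\sum_i(A\theta)_i\eta_i .$$

The $\kappa_{ij}$ are bounded for $2\le j\le J$, and $\overline K_2\ge cn^{-1}\sum_iA_{ii}^2\Sigma_i$. Now apply Lemma 1 and Minkowski's inequality.

(b) The bound on $EL$ follows from (a). For a function $Y$ of $\eta$, let $Y^{(l)}$ be its value after $\eta_l$ is replaced by an independent copy $\eta_l^\dagger$. Then $Y-EY$ is the sum of the martingale differences $E[Y-Y^{(l)}|\eta_1,\dots,\eta_l]$. The inequalities of von Bahr and Esseen (1965) for $1\le r\le2$, and of Burkholder (1973) for $r\ge2$, give

$$E|Y-EY|^r\le C_r\,n^{\max(1,r/2)}\max_lE|Y-Y^{(l)}|^r. \tag{7}$$

Put $e=\eta_l^\dagger-\eta_l$. The replacement changes $n\widehat S$ by $eU_l'+U_le'+A_{ll}ee'$. It changes $U_i$ by $A_{il}e$, and it leaves $\kappa_{ij}$ unchanged for $i\ne l$. Thus, for $j\ge2$,

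$$|K_j-K_j^{(l)}|\le Cn^{-j/2}\Big\{|U_l|^j+|U_l^{(l)}|^j+|e|\sum_{i\ne l}|A_{il}|\big(|U_i|+|U_i^{(l)}|\big)^{j-1}\Big\}.$$

By Hölder's inequality, for $2\le j\le J$,

$$\|\widehat S-\widehat S^{(l)}\|_{p/2}\le\frac Cn,\qquad \|K_j-K_j^{(l)}\|_{p/j}\le Cn^{-j/2},\qquad \|K_1-K_1^{(l)}\|_p\le\frac{Ch^q}{\sqrt n}. \tag{8}$$

Apply (7) with $r=p/2$, $p/j$ and $p$ respectively. The resulting bounds are $C\rho_n$, $Cn^{\max(1,p/(2j))-p/2}\le C\rho_n$, and $Ch^{qp}\le Cn^{-p/4}\le C\rho_n$.

(c) The moments of $\xi$ are those of a sum of independent variables. If $Y$ is an entry of $\widehat S$ or $K_2$, then (8) gives $E\eta_lY=E\eta_l(Y-Y^{(l)})=O(1/n)$. Multiply by $(A\theta)_l/\sqrt n$ and sum over $l$. ∎

The next lemma takes the place of Cramér's condition. Given $\eta$, let $\epsilon_i^\dagger$ be an independent copy of $\epsilon_i$, and put $\widetilde\epsilon_i=\epsilon_i-\epsilon_i^\dagger$. For $u\in\mathbb R^D$ define

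$$\psi_i(u)=E[1-\cos(\widetilde\epsilon_i\,u'U_i)\,|\,\eta]=1-\big|E[e^{\mathrm i\epsilon_iu'U_i}|\eta]\big|^2,\qquad \Psi(u)=\sum_i\psi_i(u).$$

**LEMMA 3.** *There are a constant $r\in(0,1]$ and an event $\mathcal E$, determined by $\eta$, such that $\Pr[\mathcal E^c]\le Cn^{-p}$ and the following hold on $\mathcal E$.*

(a) *$\Psi(u)\ge cn|u|^2$ for all $|u|\le r$.*

(b) *$\Psi(u)\ge cn\min(|u|^2/m,1)$ for all $|u|\le rm$.*

(c) *For each $|u|\ge r$, at least $cn$ indices satisfy $|u'U_i|\ge c$. Under B4 it follows that $\Psi(u)\ge cn$ for all $|u|\ge r$.*

PROOF. *Step 1: expectations.* We use $\cos t\le1-t^2/2+C|t|^{\min(p,4)}$. Since $E(\widetilde\epsilon_iu'U_i)^2\ge cA_{ii}^2u'\Sigma_iu$, for small enough $r$ we get

$$E\psi_i(u)\ge c|u|^2,\qquad |u|\le r. \tag{9}$$

The same inequality, applied to $\eta_j-\eta_j^\dagger$, gives a constant $r_1>0$ such that $|Ee^{\mathrm iu'\eta_j}|\le e^{-c|u|^2}$ for $|u|\le r_1$.

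By B3 and the Paley–Zygmund inequality, the event $\{c\le|\widetilde\epsilon_i|\le C\}$ has probability at least $c$. On this event, $|\widetilde\epsilon_iA_{ij}u|\le r_1$ for all $j\ne i$ and $|u|\le rm$, provided $r$ is small. The $\eta_j$ with $j\ne i$ are independent of $(\eta_i,\widetilde\epsilon_i)$. On the same event, Lemma 1 therefore gives

$$\big|E[e^{\mathrm i\widetilde\epsilon_iu'U_i}|\eta_i,\widetilde\epsilon_i]\big|\le\exp\Big(-c|u|^2\sum_{j\ne i}A_{ij}^2\Big)\le e^{-c|u|^2/m}.$$

Hence

$$E\psi_i(u)\ge c\min(|u|^2/m,1),\qquad|u|\le rm. \tag{10}$$

Fix $r$. By (9) and (10), $E\Psi(u)\ge cn$ on the set

$$\mathcal U=\{r/2\le|u|\le r\}\cup\{r\sqrt m/2\le|u|\le rm\}.$$

*Step 2: concentration on $\mathcal U$.* The variable $\psi_i(u)\in[0,1]$ depends only on those $\eta_j$ with $|Z_j-Z_i|\le2h$. Join two indices when their design points are within $4h$ of each other. This graph has degree at most $Cm$, so it can be coloured with $R\le Cm$ colours. Within a colour class the $\psi_i(u)$ are independent. Hoeffding's inequality in the form of Janson (2004, Theorem 2.1) gives

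$$\Pr[\Psi(u)\le E\Psi(u)-t]\le\exp\{-2t^2/(Rn)\}.$$

So for each $u\in\mathcal U$, we have $\Psi(u)\ge cn$ except with probability $e^{-cn/m}$.

Take an $n^{-p-1}$-net of $\mathcal U$ with at most $n^C$ points. Let $\mathcal E$ be the event that $\Psi\ge cn$ on the net and $\sum_i|U_i|\le n^{p+1}$. By (6) and Markov's inequality, $\Pr[\mathcal E^c]\le Cn^{-p}$. The Lipschitz constant of $\Psi$ is at most $C\sum_i|U_i|$. Hence on $\mathcal E$ we have $\Psi\ge cn$ throughout $\mathcal U$, with a smaller $c$.

*Step 3: the remaining frequencies.* For a positive integer $l$, we have $1-\cos lt\le l^2(1-\cos t)$, and so $\Psi(u)\ge l^{-2}\Psi(lu)$. This is a classical device for characteristic functions; see Heathcote and Pitman (1972).

If $0<|u|\le r$, take $l=\lfloor r/|u|\rfloor$. Then $lu\in\mathcal U$, which gives (a). If $0<|u|\le r\sqrt m$, take $l=\lfloor r\sqrt m/|u|\rfloor$. Again $lu\in\mathcal U$, which together with Step 2 gives (b).

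For (c), note that $\psi_i(u)\le\min\{1,C(u'U_i)^2\}$. When $|u|=r$ it follows that

$$cn\le Cnt_0^2+\#\{i:|u'U_i|\ge t_0\}.$$

Choose $t_0$ small. The count can only increase when $u$ is multiplied by a number larger than one. Under B4, each counted index has $\psi_i(u)\ge1-\vartheta(t_0)^2$. ∎

The last lemma is deterministic, with $\eta$ held fixed.

**LEMMA 4.** *The coefficients of $\Pi$ are bounded by $C(1+d^J)$. Let $H$ be a distribution function with characteristic function $f$. Let $\Lambda>0$, $\omega=d^p+\Lambda$ and $1\le t_1\le n^p$. Suppose that, if $\omega$ is below a sufficiently small constant, then*

(i) *$f(t)=\exp\{\chi(1,\mathrm it)+O(\Lambda(|t|+|t|^p))\}$ for $|t|\le c\Lambda^{-1/p}$;*

(ii) *$|f(t)|\le e^{-ct^2}+n^{-p}$ for $|t|\le t_1$.*

*Then*

$$\sup_x|H(x)-\Pi(-d/dx)N(x)|\le C\big(\omega+t_1^{-1}+n^{-p}\log n\big).$$

PROOF. Let $z$ and $s$ be complex, and put $a=|z|d$. For small $a$ we have $\ell(\Gamma+z^2\Delta)=\lambda+O(a^2)$. Also $|\overline K_j|\le Cd^{2j-4}$ for $j\ge3$. Therefore

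$$|\chi(z,s)-\chi(0,s)|\le C\Big\{|s|a+|s|^2a^2+\sum_{j=3}^J|s|^j(a^{2j-4}+a^j)\Big\}.$$

The right side is at most $C\min(|s|,1)$ on the disc

$$|z|\le R(s)=c\,d^{-1}(1+|s|)^{-3/2}.$$

Cauchy's estimates in $z$, and then in $s$ on $|s|=1$, give the bound on the coefficients of $\Pi$. When $R(\mathrm it)\ge2$, they also bound the Taylor remainder at $z=1$. Since $J+1\ge p$,

$$\big|e^{\chi(1,\mathrm it)-\chi(0,\mathrm it)}-\Pi(\mathrm it)\big|\le C|t|R(\mathrm it)^{-J-1}\le Cd^p|t|(1+|t|)^{3p/2}. \tag{11}$$

If $\omega$ exceeds a small constant, the conclusion is immediate, because $1+d^J\le C\omega$. Otherwise put $t_0=c\,\omega^{-2/(3p)}\ge1$. The Fourier–Stieltjes transform of $\Pi(-d/dx)N$ is $\widehat F(t)=e^{\chi(0,\mathrm it)}\Pi(\mathrm it)$, and $v_0\in[c,C]$ by Lemma 2.

For $|t|\le t_0$, (i) and (11) give

$$|f(t)-\widehat F(t)|\le C\omega|t|(1+|t|)^{3p/2}e^{-v_0t^2/2}.$$

For $t_0\le|t|\le t_1$, (ii) gives $|f(t)|+|\widehat F(t)|\le Ce^{-ct^2}+n^{-p}$. Consequently

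$$\int_{-t_1}^{t_1}\frac{|f(t)-\widehat F(t)|}{|t|}\,dt\le C(\omega+n^{-p}\log n).$$

The function $\Pi(-d/dx)N$ has limits $0$ and $1$, bounded variation and a bounded derivative. Esseen's smoothing inequality (Petrov, 1995, Chapter 5) therefore bounds the required distance by a constant times the sum of this integral and $1/t_1$. ∎

### B. PROOF OF THEOREMS

**PROOF OF THEOREM 1**

(1.1) Condition on $\eta$. Then

$$T_\ell=K_1[\ell(\widehat S)]+\sum_ia_i\epsilon_i,\qquad a_i=\ell(\widehat S)'U_i/\sqrt n,$$

and the summands are independent. Let $f$ be the conditional characteristic function. We check the conditions of Lemma 4 with $\Lambda=L$. When $d$ is small, $c\le|\ell(\widehat S)|\le C$ and $\sum_iE[|a_i\epsilon_i|^p\,|\,\eta]\le CL$.

Let $Y$ be a centred variable with $|t|\,\|Y\|_p\le c$. Expanding first its characteristic function and then the logarithm gives

$$\log Ee^{\mathrm itY}=\sum_{j=2}^J\operatorname{cum}_j(Y)\frac{(\mathrm it)^j}{j!}+O(|t|^pE|Y|^p). \tag{12}$$

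Applying this to each $a_i\epsilon_i$ and summing yields (i).

Next, put $u=t\ell(\widehat S)/\sqrt n$. Then $|f(t)|^2=\prod_i\{1-\psi_i(u)\}\le e^{-\Psi(u)}$. On $\mathcal E$, Lemma 3 and (6) show that

$$|f(t)|\le e^{-ct^2}\quad(|u|\le r),\qquad |f(t)|\le e^{-cn/m}\le n^{-p}\quad(r\le|u|\le rm).$$

Thus (ii) holds with $t_1=cm\sqrt n$. Under B4 it holds with $t_1=n^p$, by Lemma 3(c).

Lemma 4 now bounds $\sup_x|\Pr[T_\ell\le x|\eta]-\Pi(-d/dx)N(x)|$ on $\mathcal E$. Off $\mathcal E$, this distance is at most $C(1+d^p)$. Take expectations and use Lemma 2(b).

(1.2) Let $J=3$. From (2),

$$\begin{aligned}\chi(z,s)-\chi(0,s)={}&zs\xi+z^2\Big(s\lambda_1'\overline K_1+\frac{s^2}2v_1+\frac{s^3}6\overline K_3[\lambda]\Big)\\&+z^3\Big(s\lambda_1'\widetilde K_1+\frac{s^3}6\widetilde K_3[\lambda]\Big)+O(z^4).\end{aligned}$$

The variables $\xi$, $\lambda_1$, $v_1$ and $\widetilde K_3$ have mean zero. Exponentiating, and keeping powers of $z$ up to the third, we find

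$$E\Pi(s)=1+(b-b_0)s+(v-v_0)s^2/2+(k+E\xi^3)s^3/6 .$$

When $J=2$ the same formula holds without the cubic term. By Lemma 2(c),

$$b=b_0+O\Big(\frac{h^q}{\sqrt n}\Big),\qquad v=v_0+O\Big(h^{2q}+\frac{h^q}{\sqrt n}\Big),\qquad k=\overline K_3[\lambda]+O\Big(\frac{h^q}{\sqrt n}\Big), \tag{13}$$

the last relation being for $J=3$. Hence $b-b_0$, $v-v_0$ and $k$ are $O(n^{-1/2})$, and for $J=3$ we have $E\xi^3=O(n^{-1})$. A first order Taylor expansion of $G$ about $(b_0,v_0,0)$ gives $\sup_x|G(x;b,v,k)-F_n(x)|\le C/n\le C\rho_n$.

(1.3) The assertion is trivial when $m$ is below any given constant, so let $m$ be large. We have $|\Gamma-\overline\Sigma|\le Ce_n$, where $e_n=m^{-1}+h^{2q}$. For $\ell(S)=S^{-1}\tau/\sigma$,

$$\ell(S)-\ell^*(S)=-B(S)^3S^{-1}\tau/\sigma .$$

So $\ell^*$ is admissible. At $\Gamma$, the two functions differ by $O(e_n^3)$ and their derivatives differ by $O(e_n^2)$. By Lemma 2, their coefficients $(b,v,k)$ differ by

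$$O\big(e_n^3+e_n^2h^q/\sqrt n\big)=O\big(m^{-3}+1/(m\sqrt n)+1/n\big).$$

Apply (1.2) to both statistics. ∎

**PROOF OF COROLLARY**

We may assume $p\le4$. Here $m^{-1}\asymp nh^{4q}\asymp n^{-2\mu}$. The remainders in Theorem 1 and in (13) are all $o(n^{-2\mu})$.

Let $\Gamma_1=n^{-1}\sum_i(A_{ii}-1)\Sigma_i$. Up to errors $O(m^{-2}+h^{2q})$,

$$\lambda=\overline\lambda-\overline\Sigma^{-1}\Gamma_1\overline\lambda,\qquad \overline K_2=\overline\Omega+\frac2n\sum_i(A_{ii}-1)\sigma_i^2\Sigma_i+\frac1n\sum_i\sum_{j\ne i}A_{ij}^2\sigma_i^2\Sigma_j .$$

Since $\overline\lambda'\overline\Omega\,\overline\lambda=1$, it follows that

$$b=\sqrt nh^{2q}\mathcal B+o(n^{-2\mu}),\qquad v=1+\mathcal V/m+o(n^{-2\mu}).$$

If $p>3$, then $E(\lambda'U_i)^3=\sum_jA_{ij}^3E(\lambda'\eta_j)^3+O(h^q)$. Therefore

$$\overline K_3[\lambda]=\frac{\kappa+O(m^{-1}+h^q)}{\sqrt n}. \tag{14}$$

Finally, expand $G$ about $(0,1,0)$. The omitted terms are $O(n^{-3\mu}+n^{-\mu-1/2})=o(n^{-2\mu})$. ∎

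**PROOF OF THEOREM 2**

Rescale so that $E\epsilon_i^2=1$, and take $\gamma<1/4$. Note that $\delta_n\le Cn^{-1/2}$, and that $1/n$, $1/(m\sqrt n)$ and $h^q/\sqrt n$ are all $O(\delta_n)$. Write $G_n$ for the approximation in the theorem.

*Step 1: the coefficients.* Let $\ell_0(S)=S^{-1}\tau/(\alpha\,\tau'S^{-1}\tau)^{1/2}$. This function is admissible, and $W=T_{\ell_0}\sqrt\alpha/\widehat\sigma_\epsilon$. We have

$$\Gamma=\alpha\overline\Sigma+O(h^{2q}),\qquad \overline K_2=n^{-1}\operatorname{tr}(A^2)\overline\Sigma+O(h^{2q}).$$

So $\lambda=\overline\lambda/\alpha+O(h^{2q})$, both for $T_{\ell_0}$ and for $T$. By (13) and (14), in both cases $F_n=G_n+O(\delta_n)$ uniformly. Theorem 1 now proves the claim for $T$.

*Step 2: the residual variance.* Put $Q=n^{-1}\sum_i(\epsilon_i^2-1)$. Then

$$\begin{aligned}n\alpha\Big(\frac{\widehat\sigma_\epsilon^2}\alpha-1-Q\Big)={}&\sum_i(A_{ii}-\alpha)(\epsilon_i^2-1)+\sum_{i\ne j}A_{ij}\epsilon_i\epsilon_j+2\theta'A\epsilon\\&+\theta'A\theta-X_N'\widehat S^{-1}X_N .\end{aligned} \tag{15}$$

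Except with probability $O(1/n)$, each $\epsilon_i$ equals $\overline\epsilon_i=\epsilon_i1\{|\epsilon_i|\le n^{1/4}\}$. The truncated variables satisfy

$$E\overline\epsilon_i=O(n^{-7/4}),\qquad E\overline\epsilon_i^{\,2}=1+O(n^{-3/2}),\qquad E|\overline\epsilon_i|^j\le C_jn^{j/4-2}\quad(j\ge8).$$

Recentring therefore changes $nQ$ and the first three terms of (15) by $O(1)$. Fix $j\ge8$. By Rosenthal's inequality, the truncated and centred versions of $nQ$ and of the first and third terms have $L^j$ norms $O(\sqrt n)$, $O(\sqrt n/m)$ and $O(\sqrt nh^q)$.

For the second term we use the Rosenthal inequality for degenerate quadratic forms (Giné, Latała and Zinn, 2000, Section 2). If the $\zeta_i$ are iid and centred, with variance at most one and $E|\zeta_i|^j=B_j$, then

$$E\Big|\sum_{i\ne l}A_{il}\zeta_i\zeta_l\Big|^j\le C_j\Big\{\Big(\sum_{i\ne l}A_{il}^2\Big)^{j/2}+B_j\sum_i\Big(\sum_{l\ne i}A_{il}^2\Big)^{j/2}+B_j^2\sum_{i\ne l}|A_{il}|^j\Big\}.$$

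For $\zeta_i=\overline\epsilon_i-E\overline\epsilon_i$, Lemma 1 shows that the right side is $O((n/m)^{j/2})$.

The fourth term of (15) is $O(nh^{2q})$. The fifth is $O(n^{2\gamma})$ except with probability $O(\delta_n)$. This follows from Lemma 2(b) and from Theorem 1 applied with $\ell$ equal to each coordinate vector.

Apply Markov's inequality with $j\ge1/\gamma$. Except with probability $O(\delta_n)$, we obtain $|Q|\le n^{\gamma-1/2}$ and

$$\widehat\sigma_\epsilon/\sqrt\alpha=1+Q/2+O(n^{2\gamma}\delta_n). \tag{16}$$

*Step 3: the linearised statistic.* Fix $|x|\le\log n$ and condition on $\eta$. With $a_i$ formed from $\ell_0$,

$$T_{\ell_0}-xQ/2=K_1[\ell_0(\widehat S)]+\sum_iY_i,\qquad Y_i=a_i\epsilon_i-\frac x{2n}(\epsilon_i^2-1).$$

We apply Lemma 4 with $p=4$ and $\Lambda=L+(\log n)^3/n$. When $d$ is small, $\sum_ia_i^2\le C$. Because $A\mathbf 1=0$, we also have $\sum_ia_i=0$. Hence $\sum_ia_i\epsilon_i$ and $Q$ are conditionally uncorrelated.

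The second and third conditional cumulants of $\sum_iY_i$ therefore differ from those of $\sum_ia_i\epsilon_i$ by $O((\log n)^3/n)$. Also $\sum_iE[Y_i^4|\eta]\le C\Lambda$. So (12) gives (i).

For (ii), use $\sin^2(a+a')\ge\frac12\sin^2a-\sin^2a'$. With $u=t\ell_0(\widehat S)/\sqrt n$, the conditional characteristic function $f$ satisfies

$$|f(t)|^2\le\exp\{-\Psi(u)/2+Ct^2x^2/n\}.$$

By (6), $x^2/n=o(1/m)$. On $\mathcal E$, Lemma 3 shows that the exponent is at most $-ct^2$ for $|u|\le r$, and at most $-ct^2/m\le-cn/m$ for $r\le|u|\le r\sqrt m$. So (ii) holds with $t_1=c\sqrt{nm}$. Averaging over $\eta$ as before gives

$$\sup_{x'}\big|\Pr[T_{\ell_0}-xQ/2\le x']-G_n(x')\big|\le C\big\{\delta_n+(\log n)^3/n\big\}. \tag{17}$$

*Step 4: conclusion.* By (16), up to an error $O(\delta_n)$, $\Pr[W\le x]$ lies between the two probabilities

$$\Pr\big[T_{\ell_0}-xQ/2\le x\pm Cn^{2\gamma}\delta_n\log n\big].$$

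Since $G_n$ has a bounded derivative, (17) gives $\Pr[W\le x]=G_n(x)+O(n^{3\gamma}\delta_n)$ for $|x|\le\log n$. For larger $|x|$, use the monotonicity of the distribution function and the Gaussian tails of $G_n$. As $\gamma$ is arbitrary, the theorem follows. ∎

**PROOF OF THEOREM 3**

(3.1) The distance is unchanged by rescaling the statistic together with its approximation, so we take $\ell(S)=1/S$. First let all the $\epsilon_i$ and $\eta_i$ be independent standard normal variables. Then $b=k=0$ and $v=v_0\in[c,C]$. By (1.2) with B4, the law of $T_\ell$ is within $C_1\rho_n$ of $N(0,v_0)$, for some constant $C_1$.

Now fix $C_2>0$. Independently for each $i$, with probability $n^{-p/2}$, replace $\epsilon_i$ by a draw from $N(0,1+C_2n)$. Conditions B3 and B4 still hold, with constants that depend on $C_2$ but not on $n$. The law of $T_\ell$ moves by at most $n^{1-p/2}=\rho_n$ in total variation. The approximation becomes $N(0,v_0(1+C_2\rho_n))$, and so it moves by at least $cC_2\rho_n$ in the uniform distance for large $n$, where $c$ does not depend on $C_2$. The error is thus at least $(cC_2-C_1-1)\rho_n$. Take $C_2$ large.

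(3.2) Condition B3 holds for each $p\in(2,p_0)$. By Lemmas 2(b) and 3(c), with probability tending to one at least $cn$ of the weights satisfy $|a_i|\ge c/\sqrt n$. Given $\eta$, the statistic $T=\sum_ia_i\epsilon_i$ is a sum of independent symmetric variables. Lévy's inequality gives, for $t\ge1$,

$$\Pr[|T|>t]\ge\tfrac12\Pr\big[\max_i|a_i\epsilon_i|>t\big]\ge c\,n(t\sqrt n)^{-p_0}.$$

Take $t=C\sqrt{\log n}$ with $C$ large. Then $G(-t;b^\circ,v^\circ,k^\circ)$ and $1-G(t;b^\circ,v^\circ,k^\circ)$ are $O(n^{-2})$, and the claim follows.

(3.3) Conditions B1–B3 are immediate. Here $A=M$ is a block diagonal orthogonal projection with entries in $m^{-1}\mathbb Z$. Splitting the blocks into two equal groups gives $\eta'A\epsilon=N_1+N_2$. The variables $N_1$ and $N_2$ are iid, symmetric and take values in $m^{-1}\mathbb Z$, and $EN_1^2=\operatorname{tr}(A^2)/2\le n/2$.

By Chebyshev's inequality, at least half the mass of $N_1$ lies in $[-\sqrt n,\sqrt n]$. This interval contains at most $3m\sqrt n$ points of $m^{-1}\mathbb Z$. By Cauchy–Schwarz,

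$$\Pr[T=0]\ge\Pr[N_1+N_2=0]=\sum_t\Pr[N_1=t]^2\ge\frac1{12m\sqrt n}.$$

A continuous function is at uniform distance at least half this jump from the distribution function of $T$. ∎
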